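# A Short Proof of the Automaton-based Construction of Implicit Controlled Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main result of Liu, Anevlavis, Ozay and Tabuada on implicit controlled invariant sets. The setting is a discrete-time linear system with a nilpotent state matrix, a polyhedral safe set and a measurable disturbance from a finite set, controlled by a parameterized Mealy machine. We attach a scalar weight to the disturbance and to the constraints, so that safe trajectories can be added. This shows directly that an explicit polyhedron projects onto a convex robust controlled invariant set, for every machine and without a boundedness assumption. If the safe states are bounded or the machine has a dominant state, the projection is exactly the set of the original work. We also shorten the reduction from non-measurable to measurable disturbances.

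## I. Introduction

A controller can keep an uncertain plant safe forever if the plant starts in a Robust Controlled Invariant Set (RCIS). The classical iteration for the Maximal RCIS [2] need not stop, which has led to approximation schemes [3]. Another line of work [4], [5] describes an RCIS implicitly, as the projection of a polyhedron written down in one step. There, the inputs that certify safety follow an eventually periodic pattern and do not react to the disturbance.

Liu, Anevlavis, Ozay and Tabuada [1] let these inputs react to the disturbance through a Mealy machine. Their main result is spread over Theorems 1–3 and Section IV of [1]. It concerns nilpotent dynamics, polyhedral constraints and finitely many disturbance values. The Maximal Robust Positively Invariant Set (RPIS) of the closed loop is then a finite union of explicit polyhedra, and the convex hull of its projection is an RCIS. This RCIS is the projection of a single explicit polyhedron if the safe set is bounded or the machine has a dominant state.

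The only proof we know for Mealy machines is that of [1], which treats these two cases separately. In the first, it truncates each polyhedron by a box, exchanges hull and projection, and invokes the lifted formula for the hull of a union of polytopes. In the second, it uses a preorder on the machine states, a lemma on a product machine, and the solvability of a linear system.

In this work, we introduce the weights of the lifted formula at the start, as a state of the closed loop. The safe initial conditions then form cones, and the lifted polyhedron describes their sum. Invariance of its projection follows by adding inequalities. Our contributions are the following.

1) Under the three hypotheses above, we prove in one argument that the lifted polyhedron is an implicit RCIS (Theorems 1–3). The argument needs no box, hull formula, preorder or case distinction. It also covers unbounded safe sets with no dominant state.

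2) We recover the exact set of [1] in both of its cases, by a rescaling in the first (Theorem 3) and by copying parameters in the second (Theorem 4).

3) We derive the reduction for non-measurable disturbances from a single equivalence (Theorem 5).

The ingredients have known sources. Adding the inputs of several components is the averaging step of [1, Theorem 1] and the idea of general interpolation [6]. Homogeneous coordinates are applied to invariant sets in [7]. The lifted polyhedron is of the type due to Balas [8], used for invariant sets in [9] and [1], and our treatment of zero weights is the usual one for it. The use of nilpotency comes from [1], [5], and the count of pairs of states in Theorem 4 is that of [1, Lemma 1]. What we add is the arrangement that makes the intermediate constructions unnecessary. Our proofs rely on no cited result.

Section II fixes the setting and Section III introduces the weight. Section IV contains the main result, and Section V treats non-measurable disturbances. Section VI works out two examples and Section VII concludes. The Appendix contains the proofs.

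**Notation:** We write $\mathbf{CH}(Y)$ for the convex hull of $Y$ and $\mathrm{cone}(Y)$ for its set of finite nonnegative combinations. The map $\mathrm{Proj}_{1:k}$ keeps the first $k$ coordinates. Sums of sets are Minkowski sums. A *word* $w$ is a finite, possibly empty, sequence of disturbances, $|w|$ is its length, and $vw$ is a concatenation.

## II. Preliminaries

We study the system

$$\Sigma:\quad x^+=Ax+Bu+d,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ d\in D, \tag{1}$$

with a safe set $S\subseteq\mathbb R^{n+m}$ of state-input pairs. Both $S$ and $D\subseteq\mathbb R^n$ are nonempty.

**Definition 1 (RCIS).** A set $C\subseteq \mathbb R^n$ is an RCIS with *measurable* disturbance if, for all $x\in C$ and $d\in D$, some $u$ satisfies

$$(x,u)\in S,\qquad Ax+Bu+d\in C. \tag{2}$$

It is an RCIS with *non-measurable* disturbance if $u$ can be chosen independently of $d$.

**Definition 2 (RPIS).** For a system without control input, an RPIS is a set of safe states that contains every successor of each of its points.

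An RCIS or RPIS is *Maximal* if it contains all the others. The disturbance is measurable until Section V.

### A. Problem Setup

**Assumption 1:** $A^h=0$ for some integer $h\ge1$.

**Assumption 2:** $S=\{(x,u)\mid G(x,u)\le g\}$ is a polyhedron, possibly unbounded.

**Assumption 3:** $D$ is finite.

*Remark 1.* As noted in [1], a controllable system meets Assumption 1 after a preliminary feedback, and a polytope of disturbances can be replaced by its vertices. For the latter, fix a convex $C$ and $x\in C$. The pairs $(u,d)$ satisfying (2) form a convex set, hence so do the values $d$ that admit an input. Thus a convex RCIS for $D$ is also one for $\mathbf{CH}(D)$.

**Problem 1:** Under Assumptions 1–3, write down a polyhedron whose projection onto $\mathbb R^n$ is a convex RCIS of $\Sigma$.

## III. Weighted Closed-loop Framework

Following [1], consider a controller with memory $s\in Q$ and a constant parameter $\theta$:

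$$s^+=\mathcal T(s,d;\theta),\qquad u=o(s,d;\theta). \tag{3}$$

We add a constant weight $\lambda$ to the closed loop and write $z=(x,\lambda,\theta)$. The *weighted loop* sends $(z,s)$, under the disturbance $d$, to

$$(z,s)\cdot d=\big(Ax+B\,o(s,d;\theta)+\lambda d,\ \lambda,\ \theta,\ \mathcal T(s,d;\theta)\big). \tag{4}$$

For a word $w$, the state $(z,s)\cdot w$ is obtained by applying its letters from left to right. We call $(z,s)$ *safe* if $\lambda\geq0$ and

$$G\big(x,o(s,d;\theta)\big)\le\lambda g\qquad\text{for all }d\in D. \tag{5}$$

Setting $\lambda=1$ gives the ordinary closed loop $\Sigma_{cl}$ of [1], with its state $(x,\theta,s)$ and its safe set.

**Theorem 1.** *Under Assumption 2, let $\hat C$ be an RPIS of the weighted loop for any controller (3). Then*

$$C=\{x\mid (x,1)\in\mathrm{cone}(\mathrm{Proj}_{1:n+1}(\hat C))\} \tag{6}$$

*is a convex RCIS of $\Sigma$. In particular, $\mathbf{CH}(\mathrm{Proj}_{1:n}(P))$ is a convex RCIS for every RPIS $P$ of $\Sigma_{cl}$.*

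The last sentence is [1, Theorem 1]. Allowing all weights, including zero, is what lets us apply the theorem directly to the lifted polyhedron.

## IV. Closed-form Construction of Implicit Invariant Sets

### A. Reachable Sets in Closed Form

For fixed $\theta$, let $Q_s$ be the set of memory states reachable from $s$, including $s$ itself, and put

$$I_s=\{(s,w)\mid |w|<h\}\ \cup\ \{(r,w)\mid r\in Q_s,\ |w|=h\}. \tag{7}$$

**Theorem 2.** *Under Assumptions 1 and 3, let $Q$ be finite. The states of the weighted loop reachable from $(z,s)$ form the finite set*

$$\{(z,r)\cdot w\mid (r,w)\in I_s\}. \tag{8}$$

For $\lambda=1$ this is [1, Theorem 2], with the closed form made explicit.

### B. Implicit Controlled Invariant Set Expression

**Definition 3 (Mealy machine).** The controller (3) is a *parameterized Mealy machine* if $Q$ is finite, $\mathcal T$ does not depend on $\theta$, and

$$o(s,d;\theta)=\theta[\ell(s,d)].$$

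Here $\ell:Q\times D\to\{1,\dots,L\}$ labels the transitions, and $\theta=(\theta[1],\dots,\theta[L])\in\mathbb R^{mL}$ assigns an input to each label.

Let $\ell^*(r,w)$ be the last label produced when the machine reads a nonempty word $w$ from state $r$. For $w=d_1\cdots d_k$ with $k\ge0$, the plant component of $(z,r)\cdot w$ is

$$\xi_{r,w}(z)=A^kx+\sum_{j=1}^kA^{k-j}\big(B\,\theta[\ell^*(r,d_1\cdots d_j)]+\lambda d_j\big).$$

This is linear in $z$. Hence

$$K_s=\big\{z\ \big|\ \lambda\ge0,\ \ G\big(\xi_{r,w}(z),\theta[\ell^*(r,wd)]\big)\le\lambda g\ \ \ \forall (r,w)\in I_s,\ \forall d\in D\big\} \tag{9}$$

is a polyhedral cone, and so is $W_s=\mathrm{Proj}_{1:n+1}(K_s)$. Define the polyhedra

$$C_{sub}(s)=\{(x,\theta)\mid (x,1,\theta)\in K_s\},$$

$$C_\lambda=\Big\{\big(x,(x_s,\lambda_s,\theta_s)_{s\in Q}\big)\ \Big|\ (x_s,\lambda_s,\theta_s)\in K_s\ \ \forall s,\quad \sum_{s}x_s=x,\quad\sum_s\lambda_s=1\Big\}. \tag{10}$$

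**Theorem 3 (Main result).** *Under Assumptions 1–3, the following hold for every parameterized Mealy machine.*

*(a) The Maximal RPIS of $\Sigma_{cl}$ is $C_{cl}=\bigcup_{s\in Q}C_{sub}(s)\times\{s\}$.*

*(b) $\mathrm{Proj}_{1:n}(C_\lambda)$ is a convex RCIS of $\Sigma$ that contains $\mathbf{CH}(\mathrm{Proj}_{1:n}(C_{cl}))$.*

*(c) If $\mathrm{Proj}_{1:n}(S)$ is bounded, the two sets in (b) are equal.*

Part (b) solves Problem 1. For unbounded $S$ it is suggested by [1, Remark 2], but not proved there.

*Remark 2.* Method 1 of [1] assumes that $S$ is bounded and first cuts each $C_{sub}(s)$ with a box that preserves its projection. Adding the weighted box inequalities to (9) can only shrink $\mathrm{Proj}_{1:n}(C_\lambda)$, which stays convex and still contains $\mathrm{Proj}_{1:n}(C_{cl})$. By (c), the projection is therefore the same with or without the box.

### C. Removing Redundant States

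The preorder of [1] now serves to identify summands that can be dropped from (10). Write $s\succeq s'$ if, for all nonempty words $v,w$ of length at most $|Q|^2$,

$$\ell^*(s,v)=\ell^*(s,w)\ \Longrightarrow\ \ell^*(s',v)=\ell^*(s',w). \tag{11}$$

The definition in [1] allows one more letter, so it implies ours. A state $s$ is *dominant* if $s\succeq s'$ for all $s'\in Q$.

**Theorem 4.** *In the setting of Theorem 3, if $s\succeq s'$, then $W_s\supseteq W_{s'}$. In particular, $\mathrm{Proj}_{1:n}(C_{sub}(s))\supseteq\mathrm{Proj}_{1:n}(C_{sub}(s'))$.*

**Corollary 1.** *In the same setting, let $Q_0\subseteq Q$ be such that every $s'\in Q$ satisfies $s\succeq s'$ for some $s\in Q_0$. Then*

$$\mathrm{Proj}_{1:n}(C_{cl})=\bigcup_{s\in Q_0}\mathrm{Proj}_{1:n}(C_{sub}(s)),$$

*and replacing $Q$ by $Q_0$ in (10) leaves $\mathrm{Proj}_{1:n}(C_\lambda)$ unchanged. If $s$ is dominant, then $C_{sub}(s)$, $C_{cl}$ and $C_\lambda$ all project onto the same convex RCIS.*

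Since $Q$ is finite, one representative from each class of maximal states gives a valid $Q_0$. We have thus recovered Theorem 3 and Corollaries 1 and 2 of [1].

## V. From Measurable to Non-measurable Disturbances

As in [1], delay the input by one step:

$$\Sigma':\quad (x,u)^+=(Ax+Bu+d,\ v).$$

The state is $(x,u)$, the input is $v$, the safe set is $S\times\mathbb R^m$, and $d$ is measurable. The next result contains [1, Theorem 4] and needs none of Assumptions 1–3.

**Theorem 5.** *The projections onto $\mathbb R^n$ of the RCISs of $\Sigma'$ are exactly the RCISs of $\Sigma$ with non-measurable disturbance. The Maximal RCIS of $\Sigma'$ projects onto the Maximal one of $\Sigma$.*

If $\Sigma$ satisfies Assumptions 1–3, so does $\Sigma'$, with $h+1$ in place of $h$. The safe set of $\Sigma'$ is unbounded, but its projection onto the state is $S$. Hence Theorem 3(c) applies to $\Sigma'$ whenever $S$ is bounded.

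## VI. Case Study

### A. A Machine with Dominant States

Let $h=2$, $D=\{d_1,d_2\}$ and $Q=\{s_1,s_2\}$, with $\mathcal T(s,d_j)=s_j$ and $\ell(s,d_j)=j$. Put $b_j=B\theta[j]+\lambda d_j$. By (8), the reachable plant states are

$$x,\qquad Ax+b_j,\qquad Ab_j+b_k\qquad(j,k\in\{1,2\}).$$

For $\lambda=1$, these are the seven points of [1, Example 3]. The cone $K_s$ requires $\lambda\ge0$ and $G(\xi,\theta[i])\le\lambda g$ for each such point $\xi$ and $i=1,2$. The labels do not depend on the machine state, so both states are dominant.

### B. An Unbounded Safe Set with No Dominant State

Take $x^+=u$ in $\mathbb R^3$, so that $A=0$ and $D=\{0\}$. Let $M$ negate the first coordinate and rotate the other two by $2\pi/3$, and set

$$S=\{(x,u)\mid u=Mx,\ |x_1|\le1\}.$$

Let the machine consist of two disjoint cycles, of lengths $2$ and $3$, with five distinct labels.

From a state $s$ on the cycle of length $k$, the machine generates exactly the $k$-periodic inputs. Safety forces $u(t)=M^{t+1}x$, so

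$$W_s=\{(x,\lambda)\mid M^kx=x,\ |x_1|\le\lambda\}.$$

Thus $\mathrm{Proj}_{1:3}(C_{cl})$ is the union of the segment $[-1,1]\times\{(0,0)\}$ and the plane $\{0\}\times\mathbb R^2$. This union is not convex, so no state is dominant. Its convex hull is

$$\big((-1,1)\times\mathbb R^2\big)\cup\{(\pm1,0,0)\},$$

which is not closed and hence is not the projection of any polyhedron. The hypothesis of Theorem 3(c) therefore cannot be dropped. Part (b) still applies, and summing the cones gives $\mathrm{Proj}_{1:3}(C_\lambda)=[-1,1]\times\mathbb R^2$, the Maximal RCIS.

## VII. Conclusion

For nilpotent dynamics, polyhedral constraints and a finite disturbance set, the implicit RCIS of [1] is a slice of a sum of cones. Nilpotency gives each cone a finite description, and linearity makes the slice controlled invariant. Boundedness and dominance are needed only to identify this slice with a convex hull or to shorten its description.

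## References

[1] Z. Liu, T. Anevlavis, N. Ozay, and P. Tabuada, "Automaton-based implicit controlled invariant set computation for discrete-time linear systems," arXiv:2109.12378, 2021.

[2] D. Bertsekas, "Infinite time reachability of state-space regions by using feedback control," *IEEE Trans. Automatic Control*, vol. 17, pp. 604–613, 1972.

[3] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," *IEEE Trans. Automatic Control*, vol. 62, no. 7, pp. 3665–3670, 2017.

[4] T. Anevlavis and P. Tabuada, "Computing controlled invariant sets in two moves," in *IEEE Conf. on Decision and Control*, 2019, pp. 6248–6254.

[5] T. Anevlavis, Z. Liu, N. Ozay, and P. Tabuada, "Controlled invariant sets: implicit closed-form representations and applications," *IEEE Trans. Automatic Control*, pp. 4506–4521, 2024; arXiv:2107.08566.

[6] M. Bacic, M. Cannon, Y. I. Lee, and B. Kouvaritakis, "General interpolation in MPC and its advantages," *IEEE Trans. Automatic Control*, vol. 48, no. 6, pp. 1092–1096, 2003.

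[7] B. Legat, P. Tabuada, and R. M. Jungers, "Computing controlled invariant sets for hybrid systems with applications to model-predictive control," arXiv:1802.04522, 2018.

[8] E. Balas, "Disjunctive programming: properties of the convex hull of feasible points," *Discrete Applied Mathematics*, vol. 89, pp. 3–44, 1998.

[9] M. Fiacchini and M. Alamir, "Computing control invariant sets in high dimension is easy," arXiv:1810.10372, 2018.

## Appendix

*Proof of Theorem 1.* The set $C$ is convex, being a slice of a convex cone. Let $(x,1)=\sum_i\alpha_i(x_i,\lambda_i)$ with $\alpha_i\ge0$ and $c_i=(x_i,\lambda_i,\theta_i,s_i)\in\hat C$. Given $d\in D$, take $u=\sum_i\alpha_i\,o(s_i,d;\theta_i)$. Adding the inequalities (5) with coefficients $\alpha_i$ gives $G(x,u)\le g$. Adding the first $n+1$ coordinates of the states $c_i\cdot d\in\hat C$ in the same way gives $(Ax+Bu+d,1)$, so $Ax+Bu+d\in C$. For the last claim, give every point of $P$ the weight $1$. Then (6) is the convex hull. ∎

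*Proof of Theorem 2.* Suppose the word $v$ takes the memory from $s$ to $r$. Then $(z,s)\cdot v$ and $(z,r)$ differ only in $x$. The controller does not read $x$, so each further letter multiplies this difference by $A$. Hence

$$(z,s)\cdot vw=(z,r)\cdot w\qquad\text{whenever }|w|=h.$$

The words of length at least $h$ are exactly these $vw$, and $r$ runs through $Q_s$ as $v$ varies. The shorter words give the first part of (7). ∎

*Proof of Theorem 3.* (a) The inequalities (9) say that the states (8) are safe. By Theorem 2,

$$z\in K_s\iff (z,s)\cdot w\ \text{ is safe for every word }w. \tag{12}$$

The property on the right passes to successors and holds at every point of every RPIS. So $\hat C=\bigcup_sK_s\times\{s\}$ is the Maximal RPIS of the weighted loop. Since $\lambda$ is constant, its slice at $\lambda=1$ is the Maximal RPIS of $\Sigma_{cl}$.

(b) The $W_s$ are convex cones, so $\mathrm{cone}(\bigcup_sW_s)=\sum_sW_s$. For this $\hat C$, the convex RCIS (6) is therefore

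$$\Big\{x\ \Big|\ (x,1)\in\sum_sW_s\Big\}=\mathrm{Proj}_{1:n}(C_\lambda). \tag{13}$$

It contains the slice of $\bigcup_sW_s$ at $\lambda=1$, which is $\mathrm{Proj}_{1:n}(C_{cl})$, and hence also its convex hull.

(c) Take a point of $C_\lambda$. If $\lambda_s>0$, then $x_s/\lambda_s\in\mathrm{Proj}_{1:n}(C_{cl})$, because $K_s$ is a cone. If $\lambda_s=0$, then (5) gives $G(x_s,u)\le0$ for some $u$. So $S+t(x_s,u)\subseteq S$ for all $t\ge0$, and boundedness forces $x_s=0$. Thus $x=\sum_{\lambda_s>0}\lambda_s(x_s/\lambda_s)$ lies in the convex hull. ∎

*Proof of Theorem 4.* Consider the label pairs $(\ell^*(s,vd),\ell^*(s',vd))$ over all words $v$ and all $d\in D$. Such a pair depends on $v$ only through the two states to which $v$ leads from $s$ and $s'$. A shortest word leading to these two states visits no pair of states twice, so we may take $|vd|\le|Q|^2$. By (11), the second label is then a function $f$ of the first.

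Given $(x,\lambda,\theta')\in K_{s'}$, put $\theta[i]=\theta'[f(i)]$ where $f$ is defined, and $\theta[i]=0$ elsewhere. The controllers $(\theta,s)$ and $(\theta',s')$ apply the same inputs along every word. By (12), $(x,\lambda,\theta)\in K_s$. ∎

*Proof of Corollary 1.* The sets $\mathrm{Proj}_{1:n}(C_{cl})$ and $\mathrm{Proj}_{1:n}(C_\lambda)$ are the slices at $\lambda=1$ of $\bigcup_sW_s$ and $\sum_sW_s$. Dropping a convex cone contained in a retained one changes neither the union nor the sum, so Theorem 4 gives the first two claims. For a dominant $s$, take $Q_0=\{s\}$ and use Theorem 3(b). ∎

*Proof of Theorem 5.* Since $v$ is unconstrained, $C'$ is an RCIS of $\Sigma'$ if and only if

$$C'\subseteq S\quad\text{and}\quad Ax+Bu+D\subseteq\mathrm{Proj}_{1:n}(C')\ \text{ for all }(x,u)\in C'. \tag{14}$$

Such a set gives each $x$ in its projection an input that works for all $d$, so the projection is an RCIS of $\Sigma$ with non-measurable disturbance. Conversely, if $C$ is such an RCIS, then

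$$C'=\{(x,u)\in S\mid x\in C,\ Ax+Bu+D\subseteq C\}$$

projects onto $C$ and therefore satisfies (14). Projection preserves inclusion, so it sends the largest set of the first family to the largest set of the second. ∎
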